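\documentclass{article}
\usepackage[fleqn]{amsmath}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\A{{\mathbf A}}
\def\B{{\mathbf B}}
\def\C{{\mathbf C}}
\def\E{{\mathbf E}}
\def\F{{\mathbf F}}
\def\G{{\mathbf G}}
\def\H{{\mathbf H}}
\def\I{{\mathbf I}}
\def\M{{\mathbf M}}
\def\P{{\mathbf P}}
\def\Q{{\mathbf Q}}
\def\S{{\mathbf S}}
\def\U{{\mathbf U}}
\def\W{{\mathbf W}}
\def\Y{{\mathbf Y}}
\def\Z{{\mathbf Z}}
\def\one{{\mathbf 1}}
\def\RR{{\mathbb R}}
\def\KK{{\mathcal K}}
\def\TF{{\rm TF}}
\def\TFout{Q_{\rm out}}
\def\ox{{\overline{x}}}
\def\oy{{\overline{y}}}
\def\ey{{\widehat{y}}}
\def\ep{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\title{In-context learning of the least squares estimate using an unmasked
transformer of linear width and logarithmic depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

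\begin{document}
\maketitle

\begin{abstract}
A transformer with linear self-attention and layer normalization is known to
approximate the closed form solution of a simple regression task, provided that
the context is long or that a mask hides the query. In this paper, we show that
neither condition is needed. For every context length $N\ge2$, an unmasked
transformer with two layers, two heads and model dimension three computes the
least squares estimate to any accuracy. We then treat regression on $d$
variables. Here model dimension $12(d+2)$ and $5\lceil\log_2(d+2)\rceil+8$ layers
suffice, whatever the accuracy, the context length and the condition number.
Lower bounds show that the two orders, attained here simultaneously, are both
optimal. We also show that no choice of weights is exact on an open set of
prompts.
\end{abstract}

\section{Introduction}

A trained transformer can infer a task from the examples in its prompt and answer
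a new query without any change to its weights \cite{Brown2020}. This ability is
called in-context learning. Linear regression has become its standard test case,
since trained transformers predict much as the least squares estimate does
\cite{Garg2022}, and one can ask which computation makes this possible.

Most known answers are iterative. \cite{Oswald2023,Bai2023} constructed
transformers that run gradient descent. \cite{Fu2023,Giannou2024,Vladymyrov2024}
gave second order methods, for which width linear in the input dimension and depth
$O(\log\kappa+\log\log(1/\epsilon))$ give accuracy $\epsilon$ at condition number
$\kappa$. \cite{Gatmiry2024} proved depth lower bounds in terms of $\kappa$.
\cite{Tan2026} obtained the least squares fit with one layer, but with weights
computed from the data. \cite{Akyurek2023} observed that layer normalization can
divide, and implemented one Sherman--Morrison update with width quadratic in the
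input dimension.

The closest work is \cite{Hagiwara2026a}. It uses this division to approximate the
closed form solution for one input variable by $\TF(4,2,2)$, where the arguments
are the model dimension and the numbers of layers and heads. Two quantities must
be large there: a scale $R$ in the weights, and the number $N$ of in-context
samples. The second is needed because attention counts the query as one more
sample. \cite{Hagiwara2026b} removed this need by adding a mask to the
architecture, again for $\TF(4,2,2)$ and one variable.

In this paper, we keep the prompt and the unmasked architecture of
\cite{Hagiwara2026a} and prove the following.
\begin{itemize}
\item For one variable and every $N\ge2$, the smaller transformer $\TF(3,2,2)$ has
error $O(R^{-2})$, with a constant independent of $N$ (Theorem~\ref{thm:simple}).
\item For $d$ variables and every $N\ge d+1$, a transformer of model dimension
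$O(d)$ and depth $O(\log d)$ reaches any accuracy on any compact set of regular
prompts. Its size depends on $d$ alone (Theorem~\ref{thm:multi}). This is our main
result.
\item Both orders are optimal. For one variable, the model dimension cannot be
less than three, nor the depth less than two when $N\ge3$
(Theorem~\ref{thm:lower}). The limit $R\to\infty$ cannot be replaced by an exact
construction (Proposition~\ref{prop:exact}).
\end{itemize}

Instead of hiding the query, we let it enter the fit and then remove its effect by
the leave-one-out identity \cite{Cook1982}. This needs a quadratic function of the
query, which we take from the second order term of layer normalization. That layer
normalization yields squares was noted in \cite{Ellmen2025}. To invert a matrix in
linear width, we adapt the parallel solver of \cite{Kaltofen1991}, which reduces a
general matrix to a structured one by Krylov doubling \cite{KellerGehrig1985} and
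then uses traces of powers as in \cite{Csanky1976}. Two obstacles are specific to
our setting. The transformer has no positional encoding, so it can reach a large
matrix only through inner products of data columns. Also, one choice of weights
must serve all prompts, so randomization is not available.

Section 2 describes the model. Sections 3 and 4 give the constructions for simple
and multiple regression. Section 5 proves the lower bounds, and Section 6
concludes with open questions.

\section{Problem setting}

\subsection{Notations}

We write $\A[i,j]$ and $v[i]$ for entries, $\A[i,:]$ for a row, $e_i$ for a
standard basis vector and $[\A,\B]$ for $\A\B-\B\A$. We put $T:=N+1$ and $p:=d+1$.
The all-ones vector in $\RR^T$ is $\one$.

\subsection{Setting of in-context learning}

The in-context samples are $(x_n,y_n)\in\RR^d\times\RR$ for $1\le n\le N$, and the
query is $u\in\RR^d$. With $x_T:=u$ and $y_T:=0$, the prompt $\P=[\Z,y]$ has the
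rows
\begin{align}
\P[n,:]=\begin{bmatrix}1&x_n^\top&y_n\end{bmatrix},\qquad n=1,\ldots,T.
\end{align}
We call $\P$ \emph{regular} if the first $N$ rows of the $T\times p$ matrix $\Z$
have rank $p$. In this case $\ey$ denotes the value at $u$ of the affine least
squares fit to the $N$ samples. For $d=1$,
\begin{align}
\label{eq:lse}
\ey=\oy+\frac{C}{V}(u-\ox),
\end{align}
where $\ox$ and $\oy$ are the means of the $N$ samples,
$V:=\frac1N\sum_{n\le N}(x_n-\ox)^2$ and
$C:=\frac1N\sum_{n\le N}(x_n-\ox)(y_n-\oy)$. We assume no distribution for the data.

\subsection{Transformer structure}

The model $\TF(D,L,K)$ is that of \cite{Hagiwara2026a}. One affine map is applied
to every row of $\P$ and gives a $T\times D$ matrix $\Q_1$. For $l=1,\ldots,L$,
\begin{align}
\H_l:=\sum_{k=1}^K\Q_l\W_{l,k,3}\W_{l,k,1}\Q_l^\top\Q_l\W_{l,k,2},\qquad
\Q_{l+1}:=\Q_l+{\rm LN}(\H_l),
\end{align}
with $D\times D$ weights. The layer normalization ${\rm LN}$ subtracts from row $n$
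its mean and divides by its standard deviation $\sigma_{l,n}$. If $\sigma_{l,n}=0$,
we let it return the zero row, as the usual stabilized version does. The output
$\TFout(\P)$ is an affine function of all the entries of $\Q_{L+1}$.

We say that $\TF(D,L,K)$ \emph{solves the task} for $(d,N)$ if, for every compact
set $\KK$ of regular prompts, some choice of weights makes
$\sup_{\KK}|\TFout-\ey|$ as small as we wish. The size must stay fixed as the error
decreases.

\subsection{Coordinates}

Fix a $D\times D$ matrix $\F$ with $\F\F^\top=D\I$ whose first row consists of
ones, and write $\Q=\C\F$. We call the columns of $\C$ the coordinates
$0,\ldots,D-1$. In these coordinates, layer normalization acts on a row by
\begin{align}
\label{eq:LN}
(c_0,c')\longmapsto(0,c'/\|c'\|).
\end{align}
Our embeddings put $1$ in coordinate $0$, and by (\ref{eq:LN}) it stays there.

The weights $\W_3=\F^{-1}\A$, $\W_1=\F^{-\top}$ and $\W_2=\F^{-1}\B\F$ make a head
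compute $\C\A\C^\top\C\B$ for arbitrary $\A$ and $\B$. Let $c_n$ be row $n$ of
$\C$. Taking $\B$ of rank one, a single head can write
\begin{align}
\label{eq:head}
\sum_{m=1}^T\beta(c_n,c_m)\lambda(c_m)
\end{align}
into one coordinate of each row $n$ of $\H_l$, for any bilinear form $\beta$ and
linear form $\lambda$. With $D^2$ heads, every coordinate can receive an arbitrary
sum of such expressions.

\section{A construction for simple regression}

\begin{theorem}
\label{thm:simple}
Let $d=1$, $N\ge2$ and $R\ge6$. There are weights of $\TF(3,2,2)$ such that
\begin{align}
|\TFout(\P)-\ey|\le\frac{11}{R^2V^{3/2}}
\end{align}
for all prompts with entries in $[-1,1]$ and $V\ge(6/R)^4$.
\end{theorem}

Other ranges of the data are covered by rescaling the input and output weights, so
$\TF(3,2,2)$ solves the task for every $N\ge2$. The next four subsections prove the
theorem.

\subsection{Input embedding}

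We put $\ep:=R^{-3}$ and embed row $n$ as
\begin{align}
c_n=(1,\ \ep^3x_n,\ 1+R^2y_n).
\end{align}
Let $a_n:=x_n-\frac1T\sum_{m=1}^Tx_m$ and $a:=a_T$. This centering includes the
query. We have $|a_n|\le2$, $\sum_na_n=0$, $u-\ox=Ta/N$ and $x_n-\ox=a_n+a/N$.
Together with $y_T=0$, these give the exact identities
\begin{align}
\label{eq:V}
V&=\frac1N\sum_{m=1}^T\Big(a_m-\frac{a^2}{N}\Big)(1+a_m),\\
\label{eq:U}
U:=C(u-\ox)&=\frac{T}{N^2}\sum_{m=1}^T\Big(aa_m+\frac{a^2}{N}\Big)y_m.
\end{align}
Both sums run over all rows. They become attention outputs once the query row
holds $a$ and $a^2$.

\subsection{Output of the first layer}

By (\ref{eq:head}), the first head writes $\frac{\ep}{T}\sum_m(x_n-x_m)=\ep a_n$ into
coordinate $1$, and the second head writes $-1$ into coordinate $2$. With
$r_n:=(1+\ep^2a_n^2)^{-1/2}$, the output of the layer is
\begin{align}
c_n=(1,\ \ep a_nr_n+\ep^3x_n,\ R^2y_n+1-r_n).
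\end{align}
We define three linear forms in this row by
\begin{align}
\alpha_n:=c_n[1]/\ep,\qquad\gamma_n:=c_n[2]/R^2,\qquad\omega_n:=2c_n[2]/\ep^2.
\end{align}
For $s\ge0$ we have $0\le(1+s)^{-1/2}-1+s/2\le3s^2/8$ and
$0\le1-(1+s)^{-1/2}\le s/2$. Since $y_T=0$, it follows that
\begin{align}
\label{eq:features}
|\alpha_n-a_n|\le5\ep^2,\qquad|\gamma_n-y_n|\le\ep^2,\qquad|\omega_T-a^2|\le12\ep^2.
\end{align}
In particular, $|\alpha_n|\le3$ and $|\gamma_n|\le2$. Thus coordinate $2$ serves two
purposes. It gives the labels when summed over rows, and it gives $a^2$ in the
query row.

\subsection{Output of the second layer}

The two heads write $U_n/R$ into coordinate $1$ and $V_n$ into coordinate $2$, where
\begin{align}
U_n:=\frac{T}{N^2}\sum_{m=1}^T\Big(\alpha_n\alpha_m+\frac{\omega_n}{N}\Big)\gamma_m,\quad
V_n:=\frac1N\sum_{m=1}^T\Big(\alpha_m-\frac{\omega_n}{N}\Big)(1+\alpha_m).
\end{align}
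Both have the form (\ref{eq:head}). We compare $V_T$ with (\ref{eq:V}) and $U_T$
with (\ref{eq:U}). By (\ref{eq:features}) and $N\ge2$, corresponding summands differ
by at most $(11\cdot4+4\cdot5)\ep^2$ and $(31\cdot2+6)\ep^2$, respectively. Since
$T/N\le3/2$,
\begin{align}
|V_T-V|\le96\ep^2,\qquad|U_T-U|\le153\ep^2.
\end{align}
The assumption $R^4V\ge1296$ gives $V_T\ge V/2$. We also have $V\le1$ and
$|C|\le\sqrt V$, so that $|U/V|\le2/\sqrt V$. Hence $\rho:=U_T/V_T$ satisfies
\begin{align}
\label{eq:rho}
\Big|\rho-\frac UV\Big|\le\frac2V\Big(153+\frac{192}{\sqrt V}\Big)\ep^2
\le\frac{690}{R^6V^{3/2}}\le\frac{1}{R^2\sqrt V}.
\end{align}
After layer normalization and the skip connection, coordinate $1$ of the query row is
\begin{align}
c_T[1]=\ep\alpha_T+\frac{\rho}{R\sqrt{1+\rho^2/R^2}}.
\end{align}
In the other rows we use only that the normalized coordinates lie in $[-1,1]$,
which gives $|c_n[2]-R^2y_n|\le2$.

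\subsection{Model output}

We set
\begin{align}
\TFout(\P):=R\,c_T[1]+\frac{1}{NR^2}\sum_{n=1}^Nc_n[2].
\end{align}
The second term is within $2R^{-2}$ of $\oy$. The first is within
$3R^{-2}+|\rho|^3/(2R^2)$ of $\rho$, and $|\rho|^3/2\le5V^{-3/2}$ by (\ref{eq:rho}).
Adding the error in (\ref{eq:rho}) and using (\ref{eq:lse}), we obtain
Theorem~\ref{thm:simple}.\qed

\subsection{Discussion}

The error of the construction in \cite{Hagiwara2026a} does not vanish for fixed
$N$. For example, let $N$ be even, let half of the $x_n$ be $1$ and half $-1$, and
let $u=y_1=\cdots=y_N=1$. As $R\to\infty$, that construction tends to
$1-(1-1/N)^2/\{N+1/N+(1-1/N)^2\}$, whereas $\ey=1$. Theorem~\ref{thm:simple} removes
this error of order $1/N$. With one unused coordinate, it also applies to
$\TF(4,2,2)$.

\section{A construction for multiple regression}

\begin{theorem}
\label{thm:multi}
For $d\ge1$, put
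\begin{align}
D:=12(d+2),\qquad L:=5\lceil\log_2(d+2)\rceil+8.
\end{align}
Then $\TF(D,L,D^2)$ solves the task for every $N\ge d+1$. More precisely, for each
compact set $\KK$ of regular prompts there are weights, depending on $R$, whose
error on $\KK$ is $O(1/R)$ as $R\to\infty$.
\end{theorem}

Let $\Pi$ be the orthogonal projection onto the column space of $\Z$, query row
included. Put $\S:=\Z^\top\Z$ and $z:=\Z[T,:]^\top$. Since $y_T=0$, we have
$\ey=z^\top(\S-zz^\top)^{-1}\Z^\top y$. The Sherman--Morrison formula turns this
into the leave-one-out identity
\begin{align}
\label{eq:loo}
\ey=\frac{(\Pi y)[T]}{1-\Pi[T,T]},\qquad
1-\Pi[T,T]=\frac{\det(\S-zz^\top)}{\det\S}>0.
\end{align}
We compute a common multiple of the numerator and the denominator by a program that
uses no division, and we divide in the last layer. We fix $\KK$ and put
$m:=\lceil\log_2(p+1)\rceil$.

\subsection{Programs and their simulation}

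A \emph{state} is a list of columns in $\RR^T$, each a continuous function of the
prompt. The column $\one$ is always present and is not counted. The initial state
consists of the other $d+1$ columns of $\P$. A number is \emph{readable} if it is a
fixed linear combination of inner products of columns of the state. A column is
\emph{computable} if it is a linear combination of columns of the state with
readable coefficients. A \emph{step} replaces the state by at most $J$ computable
columns $h_1,\ldots,h_J$, together with one extra column
\begin{align}
\label{eq:square}
n\longmapsto\sum_{i\in I}h_i[n]^2
\end{align}
for a chosen, possibly empty, set $I$.

Constants are readable because $\one^\top\one=T$. So a step can keep any column, and
we may treat fixed linear combinations of columns as present. We say that a number
$\lambda$ is \emph{stored} if $\lambda\one$ is a column. A polynomial of degree at
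most two in stored numbers is readable. One step can store any sum of readable
numbers, each multiplied by a constant or by a stored number.

\begin{lemma}
\label{lem:sim}
Suppose that, after $M$ steps with $J\le D-2$, columns $f$ and $g$ are computable
and $g[T]>0$ on $\KK$. Then there are weights of $\TF(D,M+1,D^2)$ whose output is
$f[T]/g[T]+O(1/R)$ uniformly on $\KK$.
\end{lemma}

\begin{proof}
By adding zero columns, we may assume that $J=D-2$. Let $h_{l,i}$ and $I_l$ belong
to step $l$, where $l=0$ is the initial state and $I_0=\emptyset$. Put
$\eta_l:=R^{-2(M+1-l)}$. Let $\eta_{l,i}:=\eta_l$ for $i\in I_l$ and
$\eta_{l,i}:=\eta_l/R$ otherwise. We claim that, after $l$ layers,
\begin{align}
c_n[i]&=\eta_{l,i}\big(h_{l,i}[n]+O(1/R)\big),\qquad1\le i\le J,\\
c_n[J+1]&=l-\frac{\eta_l^2}{2}\Big(\sum_{i\in I_l}h_{l,i}[n]^2+O(1/R)\Big).
\end{align}
The embedding achieves this for $l=0$. Suppose that it holds for $l-1$. Then every
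column of that state, including the extra one, is within $O(1/R)$ of a fixed linear
combination of coordinates. Substituting these combinations into the formula for
$h_{l,i}$ gives a sum of expressions (\ref{eq:head}), say
$\tilde h_i=h_{l,i}+O(1/R)$. The heads write $\eta_{l,i}\tilde h_i$ into coordinate
$i$ and $1$ into coordinate $J+1$. Layer normalization multiplies row $n$ by
\begin{align}
\Big(1+\sum_i\eta_{l,i}^2\tilde h_i[n]^2\Big)^{-1/2}
=1-\frac{\eta_l^2}{2}\Big(\sum_{i\in I_l}h_{l,i}[n]^2+O(1/R)\Big).
\end{align}
The skip connection adds $O(\eta_{l-1})=O(\eta_{l,i}/R)$ to coordinate $i$, and
$l-1+O(\eta_l^2/R^4)$ to coordinate $J+1$. This proves the claim. Note that each
layer overwrites the previous state, so the width does not accumulate.

The last layer writes $(f+O(1/R))/R$ into coordinate $1$ and $g+O(1/R)$ into
coordinate $J+1$. The earlier content of coordinate $1$ is $O(R^{-2})$, and $g[T]$
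is bounded away from zero on $\KK$. By (\ref{eq:LN}), the output $R\,c_T[1]$ equals
$f[T]/g[T]+O(1/R)$.
\end{proof}

We twice use the doubling method of \cite{KellerGehrig1985}, in the following form.

\begin{lemma}
\label{lem:krylov}
Suppose that the state contains a $T\times p$ block $\B$ and a column $\B v$, and put
$\Gamma:=\B^\top\B$. Then $m$ steps produce the columns $\B\Gamma^jv$ for
$0\le j\le p$, using $p$ auxiliary columns. Several vectors $v$ can share the steps
and the auxiliary columns.
\end{lemma}

\begin{proof}
After $i$ steps we hold $\B_i:=\B\Gamma^{2^i-1}$ and the columns $\B\Gamma^jv$ with
$j<2^i$ and $j\le p$. The next step forms $\B_{i+1}=\B_i(\B^\top\B_i)$ and
$\B\Gamma^{2^i+j}v=\B_i(\B^\top\B\Gamma^jv)$.
\end{proof}

\subsection{Reduction to a Hankel matrix}

We first change the basis of the column space of $\Z$ so that its Gram matrix has
only $O(p)$ distinct entries. Random diagonal scaling is a standard way to make a
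matrix cyclic \cite{Wiedemann1986}. For positive definite matrices, one fixed
scaling is enough.

Let the eigenvalues of $\S$ lie in $[\mu_0,\mu_1]$ on $\KK$, where $\mu_0>0$. Put
\begin{align}
\tau:=\frac{1}{2p}\sqrt{\frac{\mu_0}{\mu_1}},\qquad
\Delta:={\rm diag}(1,\tau,\ldots,\tau^{p-1}),\qquad\Gamma:=\Delta\S\Delta,
\end{align}
and let $v\in\RR^p$ be the all-ones vector.

\begin{lemma}
\label{lem:cyclic}
On $\KK$, the vectors $v,\Gamma v,\ldots,\Gamma^{p-1}v$ are linearly independent.
\end{lemma}

\begin{proof}
We have $\mu_0\Delta^2\preceq\Gamma\preceq\mu_1\Delta^2$. So the $i$-th largest
eigenvalue $\lambda_i$ of $\Gamma$ lies in $[\mu_0\tau^{2i-2},\mu_1\tau^{2i-2}]$, and
these intervals are disjoint. A unit eigenvector $\xi$ for $\lambda_i$ satisfies
\begin{align}
\mu_0\|\Delta\xi\|^2\le\lambda_i,\qquad\|\Delta^{-1}\xi\|^2\le\mu_1/\lambda_i.
\end{align}
The first inequality for $j<i$ and the second for $j>i$ give
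$\xi[j]^2\le\tau^2\mu_1/\mu_0=1/(4p^2)$. Therefore
$|\xi[i]|>1/2>\sum_{j\ne i}|\xi[j]|$, and $v^\top\xi\ne0$. Thus the eigenvalues are
simple and $v$ has a nonzero component along each eigenvector. The Vandermonde
determinant gives the claim.
\end{proof}

We apply Lemma~\ref{lem:krylov} to $\B=\Z\Delta$. After $m$ steps the state contains
\begin{align}
\U:=[\B v,\B\Gamma v,\ldots,\B\Gamma^{p-1}v].
\end{align}
From now on we always keep $\U$ and $y$. By Lemma~\ref{lem:cyclic}, the matrix
$\G:=\U^\top\U$ is invertible and $\Pi=\U\G^{-1}\U^\top$. Moreover, $\G$ is a Hankel
matrix, since $\G[i,j]=v^\top\Gamma^{i+j-1}v=:\nu_{i+j}$.

We exploit this through its displacement structure \cite{Kailath1979}. Let $\Y$ be
the $p\times p$ matrix with $\Y[i,j]=1$ if $|i-j|=1$ and $0$ otherwise. Put
$\nu_1:=\nu_{2p+1}:=0$, $w[i]:=\nu_i$ and $w'[i]:=\nu_{i+p+1}$ for $1\le i\le p$.
In $[\Y,\G]$ everything cancels outside the first and last rows and columns, and
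\begin{align}
\label{eq:disp}
[\Y,\G]=we_1^\top-e_1w^\top+w'e_p^\top-e_pw'^\top.
\end{align}
We write the right-hand side as $\sum\pm ab^\top$, a sum of four terms with $a$ and
$b$ in $\mathcal A:=\{e_1,e_p,w,w'\}$.

A matrix that commutes with $\Y$ and annihilates $e_1$ annihilates all $\Y^je_1$,
and these span $\RR^p$. So the linear map $\A\mapsto([\Y,\A],\A e_1)$ is injective.
Hence there is a fixed linear map $\mathcal L$ with
\begin{align}
\label{eq:recover}
\A=\mathcal L([\Y,\A],\A e_1)\quad\text{for every $p\times p$ matrix $\A$.}
\end{align}

\subsection{Traces of powers}

Taking the trace in (\ref{eq:recover}) gives a fixed matrix $\W$ and a fixed vector
$\ell$ with $\tr\A=\tr(\W[\Y,\A])+\ell^\top\A e_1$. We apply this to $\A=\G^k$ and use
$[\Y,\G^k]=\sum_{i+j=k-1}\G^i[\Y,\G]\G^j$. By (\ref{eq:disp}),
\begin{align}
\label{eq:trace}
\pi_k:=\tr\G^k=\ell^\top\G^ke_1+\sum_{i+j=k-1}\ \sum\pm\,b^\top\G^j\W\G^ia.
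\end{align}
So all the traces are determined by four Krylov sequences, and the powers of $\G$
need not be kept. We proceed as follows.
\begin{enumerate}
\item The entries of $w$ and $w'$ are readable. In one step we store them and form
$\U w$ and $\U w'$.
\item In $m$ steps, Lemma~\ref{lem:krylov} with $\B=\U$ gives $\U\G^ja$ for
$a\in\mathcal A$ and $0\le j\le p$. Now $\G^ja$ is readable for $0\le j\le p$, since
$\G^ja=\U^\top(\U\G^{j-1}a)$ when $j\ge1$.
\item In one step we form $\U\W\G^ia$ for $a\in\mathcal A$ and $0\le i<p$.
\item In one step we store $\pi_1,\ldots,\pi_p$. This is possible by
(\ref{eq:trace}). A term with $j\ge1$ is the inner product of $\U\G^{j-1}b$ and
$\U\W\G^ia$. A term with $j=0$ pairs the stored or constant vector $b$ with the
readable vector $\W\G^ia$.
\end{enumerate}
This takes $m+3$ steps and at most $11p+5$ columns. Besides $\U$ and $y$, we keep
only the traces and the columns $\U\G^ja$.

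\subsection{Characteristic polynomial}

We work with power series in $t$ modulo $t^{p+1}$. Put
$\theta:=-\sum_{k=1}^p\pi_kt^k/k$. Then
\begin{align}
\chi:=\exp\theta=\det(\I-t\G)=1+\chi_1t+\cdots+\chi_pt^p.
\end{align}
We compute the exponential by a form of Newton's method \cite{Brent1976}. Starting
from $\phi=\psi=1$, we repeat the simultaneous update
\begin{align}
\phi\leftarrow\phi\Big(1-\int_0^t\psi(\phi'-\theta'\phi)\Big),\qquad
\psi\leftarrow\psi\Big(1-\int_0^t\phi(\psi'+\theta'\psi)\Big).
\end{align}
Suppose that $\phi=\chi(1+\alpha)$ and $\psi=\chi^{-1}(1+\beta)$ with
$\alpha,\beta=O(t^k)$. The first integrand is $(1+\beta)\alpha'$, and its integral is
$\alpha+O(t^{2k})$. So the new $\phi$ is $\chi(1+O(t^{2k}))$, and the same argument
applies to $\psi$. Initially $k=1$, so $\phi=\chi$ after $m$ updates.

The coefficients of a product of two stored series are quadratic in stored numbers,
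and differentiation and integration are linear. Each update therefore takes three
steps, with one intermediate series for each of $\phi$ and $\psi$. After $3m$ steps,
$\chi_1,\ldots,\chi_p$ are stored. At most $10p+9$ columns are used.

\subsection{Model output}

Put $\delta:=-\chi_p$, which is nonzero. By the Cayley--Hamilton theorem,
\begin{align}
\M:=\G^{p-1}+\chi_1\G^{p-2}+\cdots+\chi_{p-1}\I=\delta\G^{-1}.
\end{align}
Since the vectors $\G^ja$ are readable, one step stores $\delta$ and $\M a$ for all
$a\in\mathcal A$. We then drop the Krylov columns. By (\ref{eq:disp}),
\begin{align}
[\Y,\delta\M]=-\M[\Y,\G]\M=-\sum\pm(\M a)(\M b)^\top.
\end{align}
This matrix and the vector $\delta\M e_1$ are quadratic in stored numbers. By
(\ref{eq:recover}), every entry of $\delta\M=\delta^2\G^{-1}$ is now readable. One more
step stores $\delta^2$ and forms $\widetilde\U:=\delta^2\U\G^{-1}$.

Two further steps use (\ref{eq:square}) to obtain the columns
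$s_\pm[n]:=\|\U[n,:]\pm\widetilde\U[n,:]\|^2$. They satisfy
$(s_+[n]-s_-[n])/4=\delta^2\Pi[n,n]$. The columns
\begin{align}
f:=\widetilde\U(\U^\top y)=\delta^2\Pi y,\qquad g:=\delta^2\one-(s_+-s_-)/4
\end{align}
are computable. By (\ref{eq:loo}), $g[T]>0$ and $f[T]/g[T]=\ey$.

The program has $m+(m+3)+3m+4=5m+7$ steps, and $J=11(p+1)\le D-2$ columns suffice
throughout. Lemma~\ref{lem:sim} completes the proof of Theorem~\ref{thm:multi}.\qed

\section{Lower bounds}

\begin{theorem}
\label{thm:lower}
Let $N\ge d+1$, and suppose that $\TF(D,L,K)$ solves the task. Then
\begin{itemize}
\item[(a)] $D\ge d+1$, and $D\ge3$ if $d=1$;
\item[(b)] $L>\frac12\log_3d-2$;
\item[(c)] $L\ge2$ if $d=1$ and $N\ge3$.
\end{itemize}
\end{theorem}

The depth bounds hold for all $D$ and $K$, with no restriction on the weights.
Without normalization, the output is a polynomial and depth can be bounded through
its degree; see e.g.\ \cite{Gatmiry2024,Roy2026}. Here each row takes its own square
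root in each layer, so a different argument is needed.

For (a) and (b) we use the following prompts $\P(\A,b,u)$, where $\A$ is an
invertible $d\times d$ matrix and $b\in\RR^d$. The first $d$ samples are
$(\A[i,:]^\top,b[i])$ and the other $N-d$ samples are $(0,0)$. The fit interpolates
the samples, so
\begin{align}
\label{eq:hard}
\ey=u^\top\A^{-1}b.
\end{align}

\subsection{Model dimension}

If $D\le d$, the linear part of the embedding annihilates a unit vector
$(\xi,\upsilon)\in\RR^d\times\RR$. Take $\A=\I$, $u=e_1$ and $\|b\|\le1$ with
$|\upsilon-\xi^\top b|\ge1$. Adding $(\xi,\upsilon)/2$ to the first sample leaves the
output unchanged. It changes $\ey$ by $(\upsilon-\xi^\top b)/(2+\xi[1])$, which is at
least $1/3$ in absolute value. All these prompts lie in one compact regular set, on
which the error is therefore at least $1/6$.

If $d=1$ and $D=2$, every normalized row is $0$ or $\pm(1,-1)$. The output is then
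an affine function plus a function with at most $B:=3^{LT}$ values. Fix $2B+1$
points $t\in[1,2]$ and consider $\P(t,1,1)$, for which $\ey=1/t$. For any weights,
the second function takes the same value at three of the points. There the second
divided difference of the output is zero, while that of $1/t$ is at least $1/8$.
There are finitely many triples, so the error is bounded away from zero. This
proves (a).

\subsection{Analytic families of weights}

We use three standard facts \cite{Basu2006,Dries1998}. Sets defined from
semialgebraic sets by quantifiers are semialgebraic. A semialgebraic set with a
nonempty fibre over every $\ep>0$ contains the graph of a semialgebraic function of
$\ep$. For small $\ep>0$, such a function is a convergent Laurent series in some
$\ep^{1/k}$.

\begin{lemma}
\label{lem:analytic}
Let $z\mapsto\P(z)$ be an affine map from a compact box to regular prompts, and
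suppose that $\TF(D,L,K)$ solves the task. There are weights given by convergent
Laurent series in $\ep$, an open ball $\Omega$ in the box and $\ep_0>0$ with the
following properties. On $\Omega\times(0,\ep_0)$, each $\sigma_{l,n}$ is identically
zero or nowhere zero. The output $F(z,\ep)$ extends analytically to
$\Omega\times(-\ep_0,\ep_0)$, and $F(z,0)=\ey(z)$.
\end{lemma}

\begin{proof}
The pairs of $\ep>0$ and weights whose error on the box is at most $\ep$ form a
semialgebraic set with nonempty fibres. After replacing $\ep$ by a power, we obtain
weights that are Laurent series and whose error tends to zero.

Call a function tame if it equals $\ep^jg(z,\ep)$ with $j$ an integer and $g$
analytic on $\Omega\times(-\ep_0,\ep_0)$. Tame functions form a ring, which contains
the entries of $\Q_1$. If $\Q_l$ is tame, so is $\sigma_{l,n}^2$. Unless it vanishes
identically, we can write it as $\ep^jg$ with $g(\cdot,0)\not\equiv0$. After
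shrinking $\Omega$ and $\ep_0$, we have $g>0$. Replacing $\ep$ by $\ep^2$ then makes
$1/\sigma_{l,n}$ tame. By induction, $F$ is tame. It converges to $\ey$ as
$\ep\downarrow0$, so no negative power of $\ep$ occurs in it.
\end{proof}

\subsection{Depth for multiple regression}

To prove (b), we find a complex line on which all normalizing factors are constant.
The comparison of a number of homogeneous equations with a codimension follows the
branching program lower bound of \cite{Kumar2019}.

We apply Lemma~\ref{lem:analytic} to the prompts (\ref{eq:hard}) with $z=(\A,b,u)$.
Fix $z_0=(\A_0,b_0,u_0)\in\Omega$ and, for now, $\ep\in(0,\ep_0)$. Equal rows of the
prompt remain equal in every layer. So each layer has at most $d+2$ distinct factors
$s_{l,n}:=1/\sigma_{l,n}$, where we omit those with $\sigma_{l,n}\equiv0$. They are
holomorphic in a complex neighbourhood of $z_0$.

By induction, the entries of $\Q_{l+1}$ are polynomials in $z$ and the factors $s$,
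of degree at most $3^l$ in $z$. Also $s_{l,n}^{-2}=q_{l,n}(z,s)$, where $q_{l,n}$ is
a polynomial of degree at most $2\cdot3^l$ in $z$ that involves only factors of
earlier layers. For a partial derivative $\partial$ in $z$, we have
$\partial s_{l,n}=-\frac12s_{l,n}^3\,\partial[q_{l,n}(z,s(z))]$. By the chain rule and
induction, this is a polynomial in $(z,s)$ whose degree in $z$ is at most
$\sum_{j\le l}2\cdot3^j<3^{L+1}$. Hence the entries of the matrix
\begin{align}
\Psi(z,\ep):=\big(\partial^2F/\partial u[i]\,\partial b[j]\big)_{i,j}
\end{align}
are polynomials in $(z,s)$ of degree less than $k:=7\cdot3^L$ in $z$. By
(\ref{eq:hard}), $\Psi(z,0)=\A^{-1}$.

For a complex $d\times d$ matrix $\E$, put $z(t):=(\A_0+t\E,b_0,u_0)$. We require
every $q_{l,n}(z(t),s(z_0))$ to be constant in $t$. The coefficient of $t^j$ is
homogeneous of degree $j$ in $\E$. So this is a system of at most
$r:=(d+2)3^{L+1}$ homogeneous equations of positive degree. If $\E$ solves it, then
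induction on $l$ shows that all the $s_{l,n}(z(t))$ are constant for small $t$.
Therefore $\Psi(z(t),\ep)$ is a polynomial of degree less than $k$, and
\begin{align}
\label{eq:vanish}
\frac{d^k}{dt^k}\Psi(z(t),\ep)\Big|_{t=0}=0.
\end{align}

Now consider the cone $\mathcal N:=\{\E:(\A_0^{-1}\E)^k=0\}$. If a nilpotent matrix
has $n_j$ Jordan blocks of size at least $j$, its conjugacy class has codimension
$\sum_jn_j^2$ \cite{Collingwood1993}. When its $k$-th power is zero, at most $k$ of
the $n_j$ are nonzero, and they sum to $d$. So $\mathcal N$ has codimension at least
$d^2/k$.

Suppose that $r<d^2/k$. Then some complex linear subspace of dimension $r+1$ meets
$\mathcal N$ only at $0$. For each $\ep$, our $r$ homogeneous equations have a
solution $\E_\ep$ of norm one in this subspace. Let $\E$ be a limit point as
$\ep\downarrow0$. By Lemma~\ref{lem:analytic}, the derivatives of $F$ at $z_0$
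converge, so (\ref{eq:vanish}) passes to the limit. It gives
$(\A_0^{-1}\E)^k\A_0^{-1}=0$, which contradicts $\E\notin\mathcal N$. Thus
$d^2\le rk\le63d\cdot9^L$, and (b) follows.

\subsection{Depth for simple regression}

Let $d=1$, $N\ge3$ and $L=1$. We apply Lemma~\ref{lem:analytic} with
$z=(x_1,y_1,\ldots,x_N,y_N,u)$. Let $\mathcal B_n$ be the span of the products of an
entry of $\P[n,:]$ and an entry of $\P^\top\P$. Then $\sigma_{1,n}^2$ is a sum of
squares of elements of $\mathcal B_n$. Such sums form a closed cone, because the
integral of a sum over a box bounds the trace of its positive semidefinite
coefficient matrix in a basis of $\mathcal B_n$.

For each $n$ with $\sigma_{1,n}\not\equiv0$, the leading coefficient $q_n(z)$ of
$\sigma_{1,n}^2$ in $\ep$ is thus a nonzero polynomial in this cone. We expand $F$ in
$\ep$ on a ball where all $q_n$ are positive. This expresses $\ey=F(\cdot,0)$ as a
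polynomial in $z$ and the $q_n^{-1/2}$. For large $j$, the rational function
$\ey\prod_nq_n^j$ is then integral over $\RR[z]$, and hence is a polynomial.

The semidefinite form $V$ has rank $N-1\ge2$, so it is prime in $\RR[z]$. It divides
no nonzero polynomial of degree at most one in $(x_1,\ldots,x_N)$, and in particular
neither $C$ nor $u-\ox$. By (\ref{eq:lse}), $V$ divides some $q_n$. Every element of
$\mathcal B_n$ whose square occurs in $q_n$ must then vanish when
$x_1=\cdots=x_N=x$. On this set, an element of $\mathcal B_n$ reads
\begin{align}
\ell_0+\ell_1(Nx+u)+\ell_2(Nx^2+u^2)+\ell_3Y_1+\ell_4xY_1+\ell_5Y_2,
\end{align}
where $Y_i:=\sum_jy_j^i$ and the $\ell_i$ are linear in $\P[n,:]$.

If $n=T$, the $\ell_i$ are affine in $u$. Comparing coefficients in $x$, $Y_1$ and
$Y_2$ shows that they all vanish, contrary to $q_n\ne0$. If $n\le N$, the $\ell_i$
are affine in $(x,y_n)$, and $x,u,y_n,Y_1,Y_2$ are algebraically independent because
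$N\ge3$. Comparing coefficients leaves only $\ell_4=c$ and $\ell_3=-cx$ for a
constant $c$. So $q_n$ is a positive multiple of the square of
$\sum_{j\le N}(x_j-x_n)y_j$. This polynomial has degree one in $(x_1,\ldots,x_N)$,
so $V$ does not divide it. The contradiction proves (c).\qed

\subsection{Exact computation}

\begin{proposition}
\label{prop:exact}
For any $D$, $L$ and $K$, no weights give $\TFout=\ey$ on a nonempty open set of
regular prompts.
\end{proposition}

\begin{proof}
Starting from a prompt in such a set, replace $u$ by $u+te_1$ and $y_n$ by
$y_n+tx_n[1]$ for $n\le N$. Then $\ey$ is a monic quadratic polynomial in $t$.

We claim that, on some subinterval inside the set, $\Q_l$ agrees with a matrix
function that is analytic on all of $\RR$ and differs from $\Q_1$ by a bounded
function. Suppose that this holds for $l$, and let $h(t)$ be a centered row of the
corresponding extension of $\H_l$. If $h\equiv0$, the row contributes zero.
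Otherwise its zeros are isolated, and we pass to a subinterval without them. Near a
zero $t_0$ we have $h=(t-t_0)^jh_0$ with $h_0(t_0)\ne0$, and one of
$\pm h_0/\|h_0\|$ continues $h/\|h\|$ through $t_0$. So $h/\|h\|$ extends to an
analytic unit vector on $\RR$, which proves the claim.

The output therefore agrees on an interval with an analytic function that is
$O(1+|t|)$ on $\RR$. By the identity theorem, it cannot be a monic quadratic there.
\end{proof}

\section{Conclusion and future work}

In this paper, we showed that layer normalization lets linear self-attention
compute the least squares estimate to any accuracy, with no mask and for every
context length at which the estimate is defined. For $d$ variables, model dimension
$O(d)$ and depth $O(\log d)$ suffice together, and neither order can be lowered.
Several questions remain.

\begin{itemize}
\item The constants in Theorems~\ref{thm:multi} and~\ref{thm:lower} do not match,
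and we did not try to reduce the $O(d^2)$ heads. For $d=1$, we do not know whether
two layers suffice with one head, or whether one layer suffices when $N=2$.
\item Our results concern exact real arithmetic. The weights depend on $N$, $\KK$
and the accuracy, and they span many orders of magnitude. It would be useful to know
the least precision that permits linear width and logarithmic depth.
\item We proved nothing about training. In the experiments of \cite{Hagiwara2026a},
division by the variance explains only part of the trained output. One could test
whether the remainder is the correction by $a^2$ in (\ref{eq:V}) and (\ref{eq:U}).
\end{itemize}

\end{document}
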